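# When Running Consensus Learns the Wrong Hypothesis: Sharp Connectivity Thresholds under Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a sensor network may stay disconnected before running consensus detection starts to decide wrongly. For spatially correlated Gaussian observations, the detector is known to attain the Chernoff information if the network is connected over windows of bounded length. We allow windows of the form $[k/\rho,k)$ and find an explicit critical ratio $\rho_1$. Below it, every sensor on every such network has exponentially small error probability. Above it, there is a network on which a sensor's error probability tends to one along a subsequence. Above a second sharp threshold, a sensor can be wrong at all large times, even though it would learn the truth on its own. We also optimize over all step size sequences. This raises the critical ratio for exponential decay to exactly $\rho_1^2$. Beyond that value, the best guaranteed error probability is a stretched exponential, with power $2\log\rho_1/\log\rho$.

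## I. Introduction

We study when distributed detection by running consensus fails. In this algorithm, each of $N$ sensors repeatedly averages one decision variable with its neighbors and adds a term computed from its newest observation. Bajović, Jakovetić, Xavier, Sinopoli and Moura [1] adapted it to spatially correlated Gaussian noise by splitting the joint log-likelihood ratio (LLR) into $N$ local terms. They proved that every sensor attains the centralized error exponent if the links used in any $B$ consecutive steps form a connected graph.

With correlated noise, the mean of a local term can have the wrong sign, because the optimal detector subtracts some observations to cancel the noise in others. A sensor holding such a term drifts toward the wrong hypothesis whenever it is left alone. Bounded windows hide this drift. We ask how fast the windows can grow before it prevails, and which network is the first to fail.

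We measure a network by its *growth ratio*: roughly, the least $\rho$ such that the links used during $[k/\rho,k)$ form a connected graph for all large $k$. The networks of [1] have ratio one. We prove the following.

1. For each $r<N$, there is an explicit sharp threshold $\rho_r$ above which $r$ sensors can be wrong simultaneously, infinitely often (Theorem 6).
2. There is an explicit sharp threshold $\hat\rho$ above which a sensor can be wrong forever (Theorem 7).
3. The worst-case error exponent is that of a path, up to a condition number. For generic models with finite $\rho_1$, the two are equal near $\rho_1$ (Theorem 10).
4. Retuning the step sizes can guarantee exponential decay if and only if $\rho<\rho_1^2$. We find the optimal power of $k$ in the exponent beyond this point (Theorem 11).

We next place these results in the literature. Running consensus is due to Braca, Marano and Matta [2]; see [3] for its use in detection. On i.i.d. random networks, it attains the centralized exponent once information flows fast enough [4], [5]. On fixed networks with independent sensors, recent work bounds or computes the remaining constant factor loss [6]–[8]. Those results measure how much slower than a fusion center the network learns. Our thresholds decide whether it learns at all.

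The closest works on long disconnections are [9] and [10]. Parasnis, Franceschetti and Touri [9] prove consistency of a non-Bayesian learning rule with unbounded gaps between periods of connectivity. Mitra, Richards and Sundaram [10] use a fixed graph at geometrically spaced times, a schedule that we borrow. Their minimum-based rule learns exponentially fast for every finite ratio. Both rules use only marginal likelihoods, so they do not exploit the correlation. We treat the joint LLR splitting of [1], allow arbitrary switching of links and weights, and obtain finite thresholds with matching converses.

Our main tool is a comparison of an arbitrary network with a path (Lemma 8). It combines the sorted partial sums of Lovász and Simonovits [11] with the device, from Nedić, Olshevsky, Ozdaglar and Tsitsiklis [12], of looking at the first link to cross a cut. Montenegro [13] uses a closely related one-step inequality for a fixed Markov chain. Extremal properties of the line among permuted random walks are proved in [14] and, by majorization, in [15].

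**Paper organization.** Section II collects the background. Section III specifies the observations, the networks and the detector. Section IV analyzes the path and defines the critical ratios. Section V proves the results for general networks, and Section VI summarizes them.

## II. Background

This section recalls majorization and records two elementary tools.

### A. Majorization: Sorted partial sums

For $x\in\mathbb R^N$, let $x_{(1)}\le\dots\le x_{(N)}$ be its sorted entries and $x^\uparrow$ the vector they form. Put $L_r(x)=x_{(1)}+\dots+x_{(r)}$ and $L_0(x)=0$. The function $L_r$ is concave, since it is the minimum of $\mathbf 1_U^\top x$ over sets $U$ of size $r$.

*Definition 1.* We write $x\prec y$ if $L_r(x)\ge L_r(y)$ for all $r$, with equality for $r=N$.

We use three standard facts [16].

- (M1) If $D$ is doubly stochastic, then $Dx\prec x$.
- (M2) If $x\prec y$, then $\|x\|\le\|y\|$ in the Euclidean norm.
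- (M3) If $x\prec y$, the sum of any $r$ entries of $x$ is at most the sum of the $r$ largest entries of $y$.

### B. Gaussian tails and geometrically weighted averages

Let $Q$ be the standard Gaussian tail function and $z_+=\max\{z,0\}$. Then $Q(-z)=1-Q(z)$ and, uniformly in $z\in\mathbb R$,

$$-\log Q(z)=\tfrac12 z_+^2+O(\log(2+z_+)).\tag{1}$$

For a bounded sequence $(f_n)_{n\ge0}$ and $1<\rho<\infty$, define

$$M_\rho(f_n)=\sum_{n\ge0}(1-\rho^{-1})\rho^{-n}f_n=f_0+\sum_{n\ge1}\rho^{-n}(f_n-f_{n-1}).\tag{2}$$

Suppose that $f_n$ is nondecreasing with a positive limit. If $f_0<0$, then (2) decreases continuously and strictly from $\lim f_n$ to $f_0$ as $\rho$ goes from $1$ to $\infty$. We call its unique zero the *critical ratio* of the sequence. If $f_0\ge0$, then (2) is always positive, and the critical ratio is defined to be $\infty$.

## III. Detection model: Data, network and algorithm

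We use the model of [1], without the bound on the window length and with general step sizes.

### A. Data model

There are $N\ge2$ sensors. Under hypothesis $H_l$, $l=0,1$, the observation vectors $y(1),y(2),\dots$ are i.i.d. $\mathcal N(m_l,S)$, with $S$ positive definite. Put $d=m_1-m_0$ and $v=S^{-1}d$. The LLR of $y(k)$ is the sum of the local terms

$$\eta_i(k)=v_i\Big(y_i(k)-\tfrac12([m_0]_i+[m_1]_i)\Big).$$

We assume that every sensor contributes, that is, $v_i\ne0$ for all $i$. Define

$$\Sigma=\mathrm{Diag}(v)\,S\,\mathrm{Diag}(v),\qquad a=\Sigma\mathbf 1,\qquad\sigma^2=\mathbf 1^\top a=d^\top S^{-1}d.$$

The matrix $\Sigma$ is positive definite; denote its extreme eigenvalues by $\lambda_{\min}$ and $\lambda_{\max}$. The vector $\eta(k)$ is $\mathcal N(a/2,\Sigma)$ under $H_1$ and $\mathcal N(-a/2,\Sigma)$ under $H_0$. The Chernoff information is $\sigma^2/8$.

We call $a_i=v_id_i$ the *share* of sensor $i$, and label the sensors so that

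$$a_1\le a_2\le\dots\le a_N.$$

For independent noise, all shares are positive. For correlated noise, every vector $a$ with positive sum occurs: take $d=a$ and $S=aa^\top/(\mathbf 1^\top a)+I-\mathbf 1\mathbf 1^\top/N$, which gives $v=\mathbf 1$.

### B. Network model

A *network* is a deterministic sequence $\mathcal W=\{W(k)\}_{k\ge1}$ satisfying the following assumption. The constant $w\in(0,1/3]$ is fixed throughout.

*Assumption 2.* Each $W(k)$ is symmetric and stochastic. Its diagonal entries and its nonzero off-diagonal entries are at least $w$.

Distinct sensors $i,l$ have a link at time $k$ if $W_{il}(k)>0$. The restriction $w\le1/3$ permits a sensor to have two links at once. An interval $[j,k)$ is *connected* if the links at times $j,\dots,k-1$ together form a connected graph on all the sensors.

*Definition 3.* Let $\tau(k)$ be the largest $j\ge1$ for which $[j,k)$ is connected, and let $\tau(k)=0$ if there is none. The growth ratio of the network is

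$$\rho(\mathcal W)=\limsup_{k\to\infty}\frac{k}{\tau(k)}\in[1,\infty].$$

Write $\tau^n$ for the $n$-th iterate of $\tau$, with $\tau(0)=0$. For $1\le j\le k$, let $n(k,j)$ be the largest $n\ge0$ with $\tau^n(k)\ge j$. Then $[j,k)$ contains $n(k,j)$ disjoint connected intervals.

### C. Running consensus: Error probability

Given step sizes $\alpha_k\in(0,1)$, $k\ge2$, the decision variables evolve as

$$x(k+1)=(1-\alpha_{k+1})W(k)x(k)+\alpha_{k+1}N\eta(k+1),\qquad x(1)=N\eta(1).\tag{3}$$

Sensor $i$ decides $H_1$ at time $k$ if $x_i(k)>0$, and $H_0$ otherwise. The *standard* step size, used in [1], is $\alpha_k=1/k$.

Set $G(0)=0$, $G(1)=1$, $G(k)=G(k-1)/(1-\alpha_k)$ for $k\ge2$, and $g_k=G(k)-G(k-1)$. Let $\Phi(k,j)=W(k-1)\cdots W(j)$, with $\Phi(k,k)=I$. Solving (3) gives

$$x(k)=\frac{N}{G(k)}\sum_{j=1}^kg_j\Phi(k,j)\eta(j).$$

For given $i$ and $k$, write $p_j=\Phi(k,j)^\top e_i$, which is a probability vector. Define

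$$\mu(k)=\frac{\sum_{j\le k}g_j\Phi(k,j)a}{G(k)},\qquad V_i(k)=\frac{\sum_{j\le k}g_j^2\,p_j^\top\Sigma p_j}{\sum_{j\le k}g_j^2},\qquad K(k)=\frac{G(k)^2}{\sum_{j\le k}g_j^2}.$$

The variable $x_i(k)$ is Gaussian with mean $\pm N\mu_i(k)/2$ and variance $N^2V_i(k)/K(k)$. Under either hypothesis, the error probability is therefore

$$P^e_i(k)=Q\left(\frac{\mu_i(k)}2\sqrt{\frac{K(k)}{V_i(k)}}\right),\qquad\text{where}\quad\frac{\lambda_{\min}}N\le V_i(k)\le\lambda_{\max}.\tag{4}$$

For the standard step size, $g_j=1$ and $G(k)=K(k)=k$. Thus $P^e_i(k)$ is exponentially small along times at which $\mu_i(k)$ stays above a positive constant. Likewise, $1-P^e_i(k)$ is exponentially small along times at which $\mu_i(k)$ stays below a negative constant.

## IV. The path network: Critical ratios

We begin with the network that will turn out to be extremal. Let $\Delta$ be the Laplacian of the path $1-2-\dots-N$, on which the sensors appear in the order of their shares. Put

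$$A=I-w\Delta,\qquad q_n=A^ne_1.$$

The matrix $A$ satisfies Assumption 2, and $A^n\to\mathbf 1\mathbf 1^\top/N$.

*Lemma 4.* If $x$ has nondecreasing entries, then so does $Ax$, and for $1\le r<N$,

$$L_r(Ax)=(1-2w)L_r(x)+wL_{r-1}(x)+wL_{r+1}(x).\tag{5}$$

*Proof.* Let $b_r=x_{r+1}-x_r\ge0$ for $1\le r<N$, and $b_0=b_N=0$. Then $[Ax]_r=x_r+w(b_r-b_{r-1})$. The consecutive differences of $Ax$ are $(1-2w)b_r+wb_{r-1}+wb_{r+1}\ge0$. Summing the first $r$ entries gives $L_r(Ax)=L_r(x)+wb_r$, which is (5). ∎

In particular, $A^na$ has nondecreasing entries and $q_n$ has nonincreasing entries. Define

$$u(\rho)=M_\rho(A^na)=\Big(I+\frac w{\rho-1}\Delta\Big)^{-1}a,\qquad V(\rho)=M_\rho(q_n^\top\Sigma q_n).\tag{6}$$

The vector $u(\rho)$ also has nondecreasing entries, and

$$U_r(\rho):=u_1(\rho)+\dots+u_r(\rho)=M_\rho\big(L_r(A^na)\big),$$

$$\hat U(\rho):=(1-w)u_1(\rho)+wu_2(\rho)=M_\rho\big(L_1(A^{n+1}a)\big).$$

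By (M1), the sequences on the right are nondecreasing in $n$. Their limits, $r\sigma^2/N$ and $\sigma^2/N$, are positive. They therefore have critical ratios in the sense of Section II-B.

*Definition 5.* For $1\le r<N$, let $\rho_r$ be the zero of $U_r$ in $(1,\infty)$, and let $\hat\rho$ be the zero of $\hat U$. Each is $\infty$ if there is no zero.

Thus $\rho_r<\infty$ exactly when $a_1+\dots+a_r<0$, and $\hat\rho<\infty$ exactly when $(1-w)a_1+wa_2<0$. If $a_1<0$, then $\rho_1<\hat\rho$. Indeed, (6) gives $Au=\rho u-(\rho-1)a$, so $\hat U(\rho_1)=-(\rho_1-1)a_1>0$.

For $a_1<0$, the first ratio has the explicit form

$$\rho_1=1+2w(\cosh\theta-1),\quad\text{where }\theta>0\text{ solves}\quad\sum_{l=1}^Na_l\cosh\big((N-l+\tfrac12)\theta\big)=0.\tag{7}$$

To see this, take any $\theta>0$, and put $\rho=1+2w(\cosh\theta-1)$ and $h_l=\cosh((N-l+\frac12)\theta)$. The vector $h=(h_1,\dots,h_N)^\top$ satisfies $(\rho I-A)h=w(h_0-h_1)e_1$. Hence $u_1(\rho)$ is a positive multiple of $h^\top a$. Replacing $a$ by $Aa$ in (7) gives $\hat\rho$, when it is finite.

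**The geometric path.** For $1<\rho<\infty$, the integers $t_s=\lceil\rho^s/(\rho-1)\rceil$, $s\ge1$, are strictly increasing. Let $\mathcal A_\rho$ be the network with $W(t_s)=A$ for all $s$, and $W(k)=I$ at all other times. On this network, $\tau(k)=t_s$ for $t_s<k\le t_{s+1}$. Hence its growth ratio is $\rho$, and $\Phi(k,j)=A^{n(k,j)}$.

For each $n$, the fraction of indices $j\le t_s$ with $n(t_s,j)=n$ tends to $(1-\rho^{-1})\rho^{-n}$. These limits sum to one, so the convergence also holds in $\ell^1$. For the standard step size, it follows that

$$\mu(t_s)\to u(\rho),\qquad V_1(t_s)\to V(\rho).\tag{8}$$

Between two exchanges, (3) gives

$$k\,\mu(k)=t_sA\mu(t_s)+(k-t_s)a,\qquad t_s<k\le t_{s+1}.\tag{9}$$

**Example: two sensors.** For $N=2$, the two ratios, when finite, are

$$\rho_1=1+\frac{w\sigma^2}{|a_1|},\qquad\hat\rho=1+\frac{w\sigma^2}{|(1-w)a_1+wa_2|}.$$

With unit noise variances, correlation $\xi$ and $d=(\delta,1)^\top$, the shares are proportional to $(\delta(\delta-\xi),\,1-\xi\delta)$. For $\xi=0.9$, $\delta=0.6$ and $w=0.1$, we get $\rho_1\approx1.16$ and $\hat\rho\approx1.24$. Letting $\xi\uparrow1$ and then $\delta\uparrow1$ sends both ratios to one. In these models, either sensor could detect alone with exponentially small error.

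**Example: common noise.** Let $N$ be even and $S=(1-\xi)I+\xi\mathbf 1\mathbf 1^\top$, with $0<\xi<1$. Let $d_i=1$ for half of the sensors and $d_i=2$ for the rest. As $N\to\infty$, the two values of $(1-\xi)a_i$ tend to $-1/2$ and $1$. Equation (7) becomes $2\cosh(N\theta/2)-1=a_N/|a_1|$, so

$$\rho_1-1\sim4w\,\mathrm{arccosh}^2(3/2)/N^2.$$

Here the negative shares are essential to performance. The Chernoff information grows linearly in $N$, whereas any nonzero weight vector $\tilde v\ge0$ used in place of $v$ has exponent $(\tilde v^\top d)^2/(8\tilde v^\top S\tilde v)\le1/(2\xi)$.

## V. General time varying networks

### A. Wrong decisions: Sharp thresholds

In this subsection and the next, the step size is standard. The first two theorems show that the ratios computed for the path govern every network.

*Theorem 6.* Let $1\le r<N$.

(a) If $\rho(\mathcal W)<\rho_r$, the probability that $r$ or more sensors are wrong at time $k$ decays exponentially in $k$.

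(b) For every finite $\rho>\rho_r$, there is a network with growth ratio $\rho$ on which, along an infinite sequence of times, the probability that sensors $1,\dots,r$ are all wrong tends to one exponentially fast. For $r=1$, the network is $\mathcal A_\rho$.

*Theorem 7.*

(a) If $\rho(\mathcal W)<\hat\rho$, then every sensor $i$ has a link at infinitely many times $k$, and $P^e_i(k+1)$ decays exponentially along these times.

(b) If $\hat\rho<\rho<\infty$, then on $\mathcal A_\rho$ the quantity $1-P^e_1(k)$ decays exponentially. Almost surely, sensor 1 is wrong at all sufficiently large times.

The proofs need two lemmas. The first says that a connected interval, whatever its length, mixes at least as much as one step of the sorted path.

*Lemma 8 (Comparison with the path).* Suppose that $[j,k)$ contains $n$ disjoint connected intervals. Then, for every $x\in\mathbb R^N$,

$$\Phi(k,j)x\prec A^nx^\uparrow\qquad\text{and}\qquad\Phi(k,j)^\top x\prec A^nx^\uparrow.$$

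In particular, for all $j\le k$ and every sensor,

$$\Phi(k,j)a\prec A^{n(k,j)}a,\qquad p_j\prec q_{n(k,j)}.\tag{10}$$

*Proof.* Let $\Psi=W_b\cdots W_1$ be a product of matrices that satisfy Assumption 2 and whose links together form a connected graph. We first show that, for $1\le r<N$,

$$L_r(\Psi x)\ge(1-2w)L_r(x)+wL_{r-1}(x)+wL_{r+1}(x).\tag{11}$$

Fix a set $U$ of $r$ sensors. Let $t$ be the largest index for which $W_t$ has a link leaving $U$. The later matrices fix $\mathbf 1_U$, so

$$\mathbf 1_U^\top\Psi x=c^\top z,\qquad\text{where }c=W_t\mathbf 1_U,\quad z=W_{t-1}\cdots W_1x.$$

By (M1), $z\prec x$. The entries of $c$ lie in $[0,1]$ and sum to $r$. Let $i\in U$ be an endpoint of the leaving link. Its diagonal weight gives $c_i\ge w$, and the link gives $1-c_i\ge w$.

Let $T$ index $r$ smallest entries of $z$, and set

$$\beta=\sum_{l\in T}(1-c_l)=\sum_{l\notin T}c_l.$$

The index $i$ appears in one of these two sums, so $\beta\ge w$. Therefore

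$$c^\top z-L_r(z)=\sum_{l\notin T}c_lz_l-\sum_{l\in T}(1-c_l)z_l\ge\beta\,(z_{(r+1)}-z_{(r)})\ge w\,(z_{(r+1)}-z_{(r)}).$$

Equivalently, $c^\top z\ge(1-2w)L_r(z)+wL_{r-1}(z)+wL_{r+1}(z)$. The coefficients are nonnegative and $z\prec x$, so we may replace $z$ by $x$ on the right. Minimizing over $U$ proves (11).

By (5) and (11), if $x\prec y$ and $y$ has nondecreasing entries, then $\Psi x\prec Ay$. By Lemma 4, $Ay$ again has nondecreasing entries. For $n\ge1$, enlarge the connected intervals so that they partition $[j,k)$, and apply this implication $n$ times, starting from $y=x^\uparrow$. The case $n=0$ is (M1).

The transpose is the same product in reverse order, so the same proof applies to it. Finally, $e_i^\uparrow=e_N$, and $A^ne_N$ is $q_n$ with its entries reversed. This gives (10). ∎

The second lemma converts the comparison into bounds on time averages. Since $n(k,j)\ge n$ exactly when $j\le\tau^n(k)$, every sequence $(f_n)$ satisfies

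$$\sum_{j=1}^kg_jf_{n(k,j)}=f_0G(k)+\sum_{n\ge1}(f_n-f_{n-1})\,G(\tau^n(k)),\tag{12}$$

whatever the step sizes. We state the lemma in the generality needed in Section V-C. The standard step size is the case $c=1$.

*Lemma 9.* Let $G(k)=k^c$ with $c>0$, and let $\rho(\mathcal W)\le\rho$ with $1<\rho<\infty$. For every bounded nondecreasing sequence $(f_n)$,

$$\liminf_{k\to\infty}\frac1{G(k)}\sum_{j=1}^kg_jf_{n(k,j)}\ge M_{\rho^c}(f_n).\tag{13}$$

Moreover, for $1\le r\le N$,

$$\liminf_{k\to\infty}L_r(\mu(k))\ge U_r(\rho^c).\tag{14}$$

*Proof.* Iterating Definition 3 gives $\liminf_k\tau^n(k)/k\ge\rho^{-n}$ for each $n$. Divide (12) by $G(k)$ and apply Fatou's lemma to the series, whose terms are nonnegative. By (2), this yields (13).

By concavity of $L_r$ and (10),

$$L_r(\mu(k))\ge\frac1{G(k)}\sum_{j=1}^kg_jL_r\big(A^{n(k,j)}a\big).$$

Now (14) follows from (13) with $f_n=L_r(A^na)$. ∎

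*Proof of Theorem 6.* (a) Choose $\rho$ with $\rho(\mathcal W)<\rho<\rho_r$, so that $U_r(\rho)>0$. By (14), for large $k$ the $r$-th smallest entry of $\mu(k)$ is at least $U_r(\rho)/(2r)$. By (4), at each such time at least $N-r+1$ sensors have error probability at most $e^{-\epsilon k}$, for a fixed $\epsilon>0$. Any set of $r$ sensors includes one of these, and a union bound finishes the proof.

(b) Let $A'$ act as the path matrix with weight $w$ on sensors $1,\dots,r$, and as the identity on the others. For $r=1$, this means $A'=I$. As $\ell\to\infty$, the first $r$ entries of $(A')^\ell u(\rho)$ tend to $U_r(\rho)/r<0$. Fix an $\ell$ for which they are all negative.

Modify $\mathcal A_\rho$ as follows. For every sufficiently large perfect square $s$, put $W(k)=A'$ for $t_s-\ell\le k<t_s$. Sensor $N$ still has links only at the times $t_1,t_2,\dots$, so $\tau$ and the growth ratio are unchanged.

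Let $s'<s$ be consecutive large squares. For $t_{s'}\le j\le t_s-\ell$, the new matrix $\Phi(t_s,j)$ is $(A')^\ell$ times the old one. The remaining indices $j$ number at most $t_{s'}+\ell=o(t_s)$. By (8), the modified network satisfies $\mu(t_s)\to(A')^\ell u(\rho)$ along the squares. The claim follows from (4) and a union bound. ∎

*Proof of Theorem 7.* (a) Choose $\rho$ with $\rho(\mathcal W)<\rho<\hat\rho$. Since $\tau(k)\to\infty$, each sensor has a link infinitely often. If sensor $i$ has a link at time $k$, then no entry in row $i$ of $W(k)$ exceeds $1-w$. Hence

$$[W(k)\mu(k)]_i\ge(1-w)\mu_{(1)}(k)+w\mu_{(2)}(k)=(1-2w)L_1(\mu(k))+wL_2(\mu(k)).$$

By (14), the lower limit of the right side is at least $\hat U(\rho)>0$. Since $\mu(k+1)=W(k)\mu(k)+O(1/k)$, the claim follows from (4).

(b) By (9), for $t_s<k\le t_{s+1}$ the number $\mu_1(k)$ is a convex combination of $[A\mu(t_s)]_1$ and $a_1$. The former tends to $\hat U(\rho)<0$ by (8). The latter is negative because $\hat\rho<\infty$. Thus $\limsup_k\mu_1(k)<0$. Apply (4), and then the Borel–Cantelli lemma. ∎

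**Remarks on Theorems 6 and 7.** The failure above $\rho_1$ cannot be repaired by applying a different test to $x_i(k)$. Take $\mathcal A_\rho$ with $\rho_1<\rho<\hat\rho$. By (8) and (9), in every late interval $(t_s,t_{s+1}]$ the quantity $k\mu_1(k)$ passes from positive to negative in steps of size $|a_1|$. At the crossing, the means of $x_1(k)$ under the two hypotheses differ by $O(1/k)$, while its standard deviation has order $k^{-1/2}$. The two laws are then within $O(k^{-1/2})$ in total variation.

A sensor can, however, hold its decision and refresh it only just after an exchange. Its last exchange before time $k$ is no earlier than $\tau(k)$. By Theorem 7, this rule has exponentially small error on every network with growth ratio below $\hat\rho$, and it fails on $\mathcal A_\rho$ above $\hat\rho$.

### B. Worst-case error exponent

We now measure how the exponent deteriorates as $\rho$ grows. For $1<\rho<\infty$, define

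$$E(\rho)=\inf_{\rho(\mathcal W)\le\rho}\ \min_i\ \liminf_{k\to\infty}-\frac1k\log P^e_i(k),\qquad E_{\rm path}(\rho)=\frac{(u_1(\rho))_+^2}{8V(\rho)}.$$

*Theorem 10.* For every $1<\rho<\infty$,

$$\frac{\lambda_{\min}}{\lambda_{\max}}E_{\rm path}(\rho)\le E(\rho)\le E_{\rm path}(\rho).$$

In particular, $E(\rho)>0$ if and only if $\rho<\rho_1$. The equality $E(\rho)=E_{\rm path}(\rho)$ holds in each of the following cases.

(i) The sensors are exchangeable, that is, $\Sigma$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^\top$.

(ii) We have $\rho<\rho_1$ and

$$\frac{u_1(\rho)}{V(\rho)}\max_l\,(\Sigma_{r+1,l}-\Sigma_{r,l})\le a_{r+1}-a_r\qquad\text{for }1\le r<N.\tag{15}$$

If $a_1<0$ and the shares are distinct, then (15) holds for all $\rho<\rho_1$ close enough to $\rho_1$.

*Proof.* By (1) and (4),

$$-\frac1k\log P^e_i(k)=\frac{(\mu_i(k))_+^2}{8V_i(k)}+o(1).\tag{16}$$

Together with (8), this gives the upper bound.

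Now fix a network with $\rho(\mathcal W)\le\rho$ and a sensor $i$. By (14), $\liminf_k\mu_i(k)\ge u_1(\rho)$. By (10), (M1) and (M2), we have $\|p_j\|\le\|q_{n(k,j)}\|$, and $\|q_n\|$ is nonincreasing. Thus (13), with $f_n=-\|q_n\|^2$, gives

$$\limsup_{k\to\infty}\frac1k\sum_{j=1}^k\|p_j\|^2\le M_\rho(\|q_n\|^2).\tag{17}$$

Hence $\limsup_kV_i(k)\le(\lambda_{\max}/\lambda_{\min})V(\rho)$, which proves the lower bound.

In case (i), $p^\top\Sigma p$ is an increasing affine function of $\|p\|^2$ on probability vectors. Then (17) gives $\limsup_kV_i(k)\le V(\rho)$, and equality follows.

In case (ii), put $\lambda=u_1(\rho)/V(\rho)>0$ and $F(p)=2\lambda a^\top p-\lambda^2p^\top\Sigma p$. We claim that

$$p\prec q_n\quad\Longrightarrow\quad F(p)\ge F(q_n).\tag{18}$$

Write $q=q_n$. Its entries are nonincreasing, so $b_r:=\sum_{l\le r}([q]_l-[p]_l)\ge0$ by (M3). Also, $p-q=\sum_{r<N}b_r(e_{r+1}-e_r)$. Therefore

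$$F(p)-F(q)=2\lambda\sum_{r<N}b_r\Big[a_{r+1}-a_r-\lambda(e_{r+1}-e_r)^\top\Sigma\,\frac{p+q}2\Big].$$

Since $(p+q)/2$ is a probability vector, each bracket is nonnegative by (15). This proves (18).

As $q_{n+1}\prec q_n$, the sequence $F(q_n)$ is nondecreasing. Completing the square, and then using (10) and (18), we obtain

$$\frac{(\mu_i(k))_+^2}{V_i(k)}\ge2\lambda\mu_i(k)-\lambda^2V_i(k)=\frac1k\sum_{j=1}^kF(p_j)\ge\frac1k\sum_{j=1}^kF(q_{n(k,j)}).$$

By (13), the lower limit is at least $2\lambda u_1(\rho)-\lambda^2V(\rho)=u_1(\rho)^2/V(\rho)$. By (16), this proves equality.

For the last assertion, note that $u_1(\rho)\to0$ as $\rho\uparrow\rho_1$, while $V(\rho)\ge\lambda_{\min}/N$. ∎

**Remark.** If $\rho(\mathcal W)=1$, we may let $\rho\downarrow1$ in (17). This gives $\frac1k\sum_j\|p_j-\mathbf 1/N\|^2\to0$, so $\mu_i(k)\to\sigma^2/N$ and $V_i(k)\to\sigma^2/N^2$. The exponent in (16) is then $\sigma^2/8$, as in [1]. At the other end, when $\rho_1$ is finite, (2) gives $u_1'(\rho_1)<0$. Hence $E(\rho)$ vanishes quadratically as $\rho\uparrow\rho_1$.

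### C. Optimal step sizes: The critical ratio is squared

The wrong decisions are caused by recent observations that have not yet been mixed. Smaller step sizes give these observations less weight, but they also reduce the effective sample size $K(k)$. The next theorem resolves this tradeoff. Its converse covers every step size sequence, including those chosen with full knowledge of the network.

*Theorem 11.* Let $a_1<0$ and $1<\rho<\infty$, and put

$$\gamma=\frac{2\log\rho_1}{\log\rho}.$$

(a) Let $0<c<\min\{1,\gamma/2\}$ with $c\ne1/2$, and use $\alpha_k=1-(1-1/k)^c$. There is an $\epsilon>0$ such that, on every network with $\rho(\mathcal W)\le\rho$, for all $i$ and all large $k$,

$$P^e_i(k)\le\exp\big(-\epsilon k^{\min\{1,2c\}}\big).$$

(b) Let $\rho\ge\rho_1^2$, and run (3) on $\mathcal A_\rho$ with arbitrary step sizes. Then either $P^e_1(k)>1/2$ infinitely often, or every sensor satisfies both

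$$-\log P^e_i(k)=O(k^\gamma)\qquad\text{and}\qquad-\log P^e_i(k)=o(k).$$

*Proof.* (a) These step sizes give $G(k)=k^c$. Since $\rho^c<\rho_1$, (14) yields $\liminf_k\mu_i(k)\ge u_1(\rho^c)>0$. From $(1-1/j)^c\ge1-1/j$ we get $g_j\le j^{c-1}$, so

$$K(k)\ge k^{2c}\Big/\sum_{j\le k}j^{2c-2}.$$

The denominator is $O(k^{2c-1})$ if $c>1/2$, and it is bounded if $c<1/2$. The claim follows from (1) and (4).

(b) Suppose that $P^e_1(k)\le1/2$ for all large $k$. By (4), there is an $s_0$ such that $\mu_1(t_s)\ge0$ for $s>s_0$. Put

$$G_s=G(t_s),\qquad f_n=[A^na]_1,\qquad\delta_n=f_n-f_{n-1}.$$

We have $\delta_n\ge0$, because $f_n=L_1(A^na)$. On $\mathcal A_\rho$, the left side of (12) at $k=t_s$ equals $G_s\mu_1(t_s)$. Also, $\tau^n(t_s)$ equals $t_{s-n}$ for $n<s$, and is zero otherwise. Hence

$$|a_1|\,G_s\le\sum_{n=1}^{s-1}\delta_nG_{s-n},\qquad s>s_0.\tag{19}$$

By (2), the equation $u_1(\rho_1)=0$ reads

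$$|a_1|=\sum_{n\ge1}\delta_n\rho_1^{-n}.\tag{20}$$

Choose $C$ so that $G_s\le C\rho_1^s$ for $s\le s_0$. If $s>s_0$ and this bound holds at all smaller indices, then (19) and (20) give

$$|a_1|\,G_s\le C\rho_1^s\sum_{n\ge1}\delta_n\rho_1^{-n}=|a_1|\,C\rho_1^s.$$

By induction, $G_s\le C\rho_1^s=C(\rho^s)^{\gamma/2}$ for all $s$. Since $G$ is increasing and $t_s$ has order $\rho^s$, it follows that $G(k)=O(k^{\gamma/2})$.

Because $g_1=1$, we have $1\le K(k)\le G(k)^2=O(k^\gamma)$. Because $\mu_i(k)\le a_N$, (1) and (4) give $-\log P^e_i(k)=O(K(k))$. This proves the first estimate, and also the second when $\gamma<1$.

It remains to show that $K(k)=o(k)$ when $\gamma=1$. If $\sum_jg_j^2=\infty$, this follows from $G(k)^2=O(k)$. Otherwise, for each fixed $j$, the Cauchy–Schwarz inequality gives

$$G(k)\le G(j)+\sqrt k\,\Big(\sum_{l>j}g_l^2\Big)^{1/2}.$$

Letting $k\to\infty$ and then $j\to\infty$ shows that $G(k)=o(\sqrt k)$. Again $K(k)=o(k)$. ∎

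*Corollary 12 (Critical ratio for tuned step sizes).* Let $a_1<0$ and $1<\rho<\infty$. There are step sizes that give exponentially decaying error at every sensor, on every network with $\rho(\mathcal W)\le\rho$, if and only if $\rho<\rho_1^2$. For $\rho\ge\rho_1^2$, the supremum of the powers $\beta$ for which some step sizes guarantee $P^e_i(k)\le e^{-k^\beta}$ for large $k$ is exactly $2\log\rho_1/\log\rho$.

*Proof.* If $\rho<\rho_1^2$, then $\gamma>1$, and Theorem 11(a) applies with some $c>1/2$. If $\rho\ge\rho_1^2$, it applies with $c$ arbitrarily close to $\gamma/2$. Theorem 11(b) gives both converses. ∎

## VI. Summary

Spatial correlation can give a sensor a negative share of the Chernoff information, and running consensus then relies on mixing to keep that sensor's decision correct. We found exactly how fast the connectivity windows may grow. The ratio $\rho_1$ separates exponentially reliable detection from recurring wrong decisions, $\rho_r$ plays the same role for $r$ simultaneous errors, and $\hat\rho$ marks the onset of permanent error. Optimal step sizes extend the range of exponential decay to $\rho<\rho_1^2$ and no further. All these thresholds come from the path that orders the sensors by their shares.

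We determined the worst-case exponent exactly for exchangeable sensors and, when the shares are distinct, near a finite $\rho_1$. Outside the cases of Theorem 10, we determined it only up to the condition number of $\Sigma$.
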